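# BOUNDS ON COVERAGE PROBABILITIES OF PROFILE EMPIRICAL LIKELIHOOD CONFIDENCE REGIONS IN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

We study the least upper bound on the coverage probability of the empirical likelihood region for $k$ regression coefficients when $q\ge1$ other coefficients are profiled out. The supremum is over all critical values and all distributions satisfying a continuity condition. Suppose the nuisance coefficients are $q=o(k)$ group intercepts, or are arbitrary but bounded in number. Then, as $k\to\infty$, the bound jumps from zero to one at sample size
$$n=2k-\sqrt{2qk\log(k/q)}+o(\sqrt{qk}).$$
For arbitrary nuisance covariates with $q=o(k)$, we determine the distance of the transition from $2k$ within a factor $\sqrt2+o(1)$.

**1. Introduction.** Consider an empirical likelihood region for the $k$ slopes of a linear regression. If the intercept is known, the region can cover the true slopes only when the convex hull of $n$ i.i.d. vectors in $\mathcal R^k$ contains the origin. Tsao (2004) identified the resulting least upper bound $b(k,n)$ on coverage for continuous data, with a proof for $k\le2$. The inequality needed for general $k$ is a theorem of Wagner and Welzl (2001). The bound rises from zero to one over a window of width of order $\sqrt k$ around $n=2k$.

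In practice the intercept is unknown and is profiled out. It is then enough that the convex hull condition hold at some value of the intercept, and the bound does not apply. A count of degrees of freedom suggests that one nuisance parameter should move the transition by a bounded number of observations. We show that it moves the transition down by about $\sqrt{2k\log k}$, which is outside the old window, and that the new window has width $o(\sqrt k)$. With $q=o(k)$ group intercepts the displacement is about $\sqrt{2qk\log(k/q)}$. We first prove finite sample upper bounds. We then construct linear models with independent normal errors that attain the threshold.

**2. Main results.** Let $Y_i=(y_i,x_i,v_i)$, $i=1,\dots,n$, be i.i.d. copies of $Y=(y,x,v)$, where $x\in\mathcal R^k$, $v\in\mathcal R^q$ and
$$y=x^T\theta_0+v^T\eta_0+\varepsilon .$$
The parameter of interest is $\theta_0$, and we take $1\le q<k<n$. The least squares estimating function, which has mean zero at $(\theta_0,\eta_0)$, is
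$$m(Y,\theta,\eta)=(y-x^T\theta-v^T\eta)\binom{x}{v}.$$
The profile empirical likelihood ratio [Owen (1991), Qin and Lawless (1994)] is
$$R(\theta)=\sup\Big\{\prod_{i=1}^n nw_i\ \Big|\ \eta\in\mathcal R^q,\ \sum_i w_i\,m(Y_i,\theta,\eta)=0,\ w_i\ge0,\ \sum_i w_i=1\Big\},$$
with $\sup\emptyset=0$. The confidence region is $\mathcal C_r=\{\theta\mid-2\log R(\theta)<r\}$.

As $r\to\infty$, $P(\theta_0\in\mathcal C_r)$ increases to the probability of $F=\{R(\theta_0)>0\}$. Writing $a=\eta-\eta_0$, we see that $F$ occurs if and only if
$$\sum_{i=1}^n w_i(\varepsilon_i-v_i^Ta)\binom{x_i}{v_i}=0\quad\text{for some }a\in\mathcal R^q\text{ and }w_1,\dots,w_n>0.\tag{2.1}$$
Our continuity condition is:

(C) $x$ has a density, and $P(\varepsilon=v^Ta)=0$ for every $a\in\mathcal R^q$.

Let $B(k,q,n)$ be the supremum of $P(F)$ over all distributions satisfying (C). This is the least upper bound on coverage. Let $B_0(k,q,n)\le B(k,q,n)$ be the same supremum over *group models*, in which $v$ takes its values among the coordinate vectors $e_1,\dots,e_q$. For $q=1$ a group model is a regression with an intercept.

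We use the theorem of Wagner and Welzl (2001) in the following form; see also Theorem 6 of Hayakawa, Lyons and Oberhauser (2023). If $X_1,\dots,X_n$ are i.i.d. with a density on $\mathcal R^k$, $n>k$, and $\mathcal H$ denotes convex hull, then
$$P\{0\in\mathcal H(X_1,\dots,X_n)\}\le b(k,n)=P\{\mathrm{Bin}(n-1,1/2)\ge k\}.\tag{2.2}$$
Equality holds for symmetric distributions [Wendel (1962)].

Whether weights as in (2.1) exist depends on $a$ only through the signs of the residuals. Call $A\subset\mathcal R^q$ *$\delta$-small* if there is a Borel set $D$ with $P\{(\varepsilon,v)\in D\}\le\delta$ such that, for $(\varepsilon,v)\notin D$, the sign of $\varepsilon-v^Ta$ is the same for all $a\in A$. Let $N(\delta)$ be the least number of $\delta$-small sets that cover $\mathcal R^q$.

LEMMA 1. *Assume* (C) *and let $0<\delta\le1/2$. In a group model, $N(\delta)\le(2/\delta)^q$. In general, for an absolute constant $C$,*
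$$N(\delta)\le\{Cq^3\delta^{-1}\log(1/\delta)\}^q .$$

PROOF. In a group model, (C) implies that $\varepsilon$ has no atoms within any group. For each group $g$, cover the line by $\lceil1/\delta\rceil$ closed intervals $J$ with $P(\varepsilon\in J,\,v=e_g)\le\delta P(v=e_g)$. A product $J_1\times\dots\times J_q$ of such intervals is $\delta$-small, because an observation in group $g$ can change sign only if $\varepsilon\in J_g$.

In general, put $d=q+1$ and $u=(\varepsilon,-v)$, so that the residual is $u^T(1,a)$. For $\alpha_1,\dots,\alpha_j\in\mathcal R^d$ with $j\le d$, let
$$D(\alpha_1,\dots,\alpha_j)=\Big\{u\ \Big|\ \min_i u^T\alpha_i<0<\max_i u^T\alpha_i\Big\}.$$
These sets are given by one Boolean formula in $2d$ half-spaces. By Sauer's lemma their VC dimension is $V=O(d^2\log d)$. The $\epsilon$-net theorem [Blumer et al. (1989)] gives a set of $O(V\delta^{-1}\log(1/\delta))$ nonzero points meeting every such set of probability greater than $\delta$. Add the coordinate vectors of $\mathcal R^d$ and call the result $\mathcal N$.

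The hyperplanes orthogonal to the points of $\mathcal N$ divide $\mathcal R^d$ into pointed polyhedral cones. Choose a point $\alpha_G$ in the relative interior of each nonzero closed face $G$. By barycentric subdivision, every nonzero vector is a strictly positive combination of $\alpha_{G_1},\dots,\alpha_{G_j}$ for some chain $G_1\subset\dots\subset G_j$.

These $j$ points all lie in $G_j$. Hence $D(\alpha_{G_1},\dots,\alpha_{G_j})$ misses $\mathcal N$ and has probability at most $\delta$. For $u$ outside this set, $u^T\alpha$ has the same sign for all strictly positive combinations $\alpha$ of the $j$ points. Each chain therefore gives a $\delta$-small set, consisting of those $a$ for which $(1,a)$ is such a combination.

It remains to count chains. In a maximal chain, the span of $G_j$ is cut from that of $G_{j+1}$ by one of the hyperplanes, so there are at most $|\mathcal N|^{d-1}$ choices for the spans. Given $G_{j-1}$ and the span of $G_j$, there are two choices for $G_j$. Every chain is one of the at most $2^d$ subchains of a maximal chain. Thus $N(\delta)\le4^d|\mathcal N|^{d-1}\le(16|\mathcal N|)^q$. $\square$

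THEOREM 1. *Under* (C), *for every $r$ and $0<\delta\le1/2$,*
$$P(\theta_0\in\mathcal C_r)\le N(\delta)\,P\{\mathrm{Bin}(n,(1+\delta)/2)\ge k\},\tag{2.3}$$
*and also*
$$P(\theta_0\in\mathcal C_r)\le\sum_{j=0}^q\binom nj\,b(k-j,n-j).\tag{2.4}$$

PROOF. Let $A$ be a $\delta$-small set with exceptional set $D$, and fix $a_0\in A$. Put $s_i=\operatorname{sgn}(\varepsilon_i-v_i^Ta_0)$, which is nonzero almost surely, and $I=\{i\mid(\varepsilon_i,v_i)\in D\}$. If (2.1) holds for some $a\in A$, then
$$\sum_{i\notin I}c_is_ix_i\in\operatorname{span}\{x_i\mid i\in I\}\quad\text{for some }c_i>0.\tag{2.5}$$

Condition on $I$ and on the observations in $I$, and let $j=|I|$. If $j<k$, take a linear map $\Pi$ onto $\mathcal R^{k-j}$ that vanishes on the span in (2.5). The $n-j$ vectors $\Pi(s_ix_i)$, $i\notin I$, are conditionally i.i.d. They have a density, since conditioning on an event of positive probability, changing signs and projecting all preserve absolute continuity. By (2.2), the conditional probability of (2.5) is at most
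$$b(k-j,n-j)\le P\{j+\mathrm{Bin}(n-j,1/2)\ge k\}.$$
The right-hand side equals one when $j\ge k$, so it is a bound for every $j$. Now $|I|$ is $\mathrm{Bin}(n,\delta')$ with $\delta'\le\delta$, and averaging gives $P\{\mathrm{Bin}(n,(1+\delta')/2)\ge k\}$. Summing over a cover proves (2.3).

For (2.4), call $I$ independent if the vectors $v_i$, $i\in I$, are linearly independent. For such $I$, let $a_I$ be the solution of least norm of $v_i^Ta=\varepsilon_i$, $i\in I$. By (C), almost surely $\varepsilon_i\ne v_i^Ta_I$ for all independent $I$ and all $i\notin I$.

Suppose (2.1) holds at $a$. Consider the polyhedron of all $a'$ at which each residual is either zero or of the same sign as at $a$. A minimal face of this polyhedron has the form $\{a'\mid v_i^Ta'=\varepsilon_i,\ i\in I\}$ with $I$ independent, and so it contains $a_I$. Hence (2.5) holds with $s_i=\operatorname{sgn}(\varepsilon_i-v_i^Ta_I)$. For a fixed $I$ of size $j\le q$, conditioning on its observations bounds the probability of this event by $b(k-j,n-j)$, as before. Now sum over $I$. $\square$

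Bound (2.3) suggests that one intercept offers at most about $\sqrt n$ separate chances to satisfy the convex hull condition. To attain the threshold we need a design for which these chances are nearly independent. We obtain it from a family of random walks.

Let $U_1,\dots,U_T$ be uniform on $(0,1)$, and let $\xi_{i,j}$, $i\ge1$, $j\ge0$, be uniform on $\{-1,1\}$, all independent. Fix a sign $s_0$ and an integer $K_0\ge0$. For rational $p\in[1/4,3/4]$, put $s_0(p)=s_0$ and $K_0(p)=K_0$. For $i\ge1$, put $s_i(p)=\operatorname{sgn}(U_i-p)$ and
$$K_i(p)=K_{i-1}(p)+1\{s_{i-1}(p)\,s_i(p)\,\xi_{i,K_{i-1}(p)}=-1\}.\tag{2.6}$$
Given the $U_i$, each $S_i(p)=2\{K_i(p)-K_0\}-i$ is a simple symmetric random walk.

LEMMA 2. *As $T\to\infty$, uniformly in $s_0$ and $K_0$,*
$$E\Big(\sqrt{T\log T}-\max_pS_T(p)\Big)_+=O\big(\sqrt T(\log T)^{-1/4}\big).$$

PROOF. Put $L=\log T$, $M=\lfloor\sqrt TL^{-10}\rfloor$ and $h=\lfloor\sqrt TL^{-8}\rfloor$. We use the $M$ levels $p=1/4+j/(2M)$, $1\le j\le M$.

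For two levels $p<p'$, call $i$ a *split time* if $s_{i-1}(p)s_i(p)\ne s_{i-1}(p')s_i(p')$. For $i\ge2$ this means that exactly one of $U_{i-1},U_i$ lies in $(p,p')$, which has probability at least $1/(2M)$. These events are independent for even $i$. Thus a given run of $h$ consecutive indices has no split time with probability at most $e^{-L^2/5}$, for large $T$. With probability $1-O(1/T)$, every such run contains a split time for every pair of levels. Condition on values of the $U_i$ with this property.

Fix $p<p'$ and let $\Delta_i=K_i(p)-K_i(p')$. If $\Delta_{i-1}\ne0$, the two walks use different variables $\xi_{i,j}$, so their next steps are independent. If $\Delta_{i-1}=0$, then $\Delta_i=0$ unless $i$ is a split time, in which case $\Delta_i=\pm1$ with equal probabilities.

Let $Z=\{1\le i\le T\mid\Delta_{i-1}=0\}$, and let $V_i$ count the split times in $Z\cap[1,i]$. Both $\Delta_i$ and $|\Delta_i|-V_i$ are martingales with increments in $[-1,1]$. Azuma's inequality gives $V_T\le4\sqrt{TL}$ with probability $1-O(T^{-2})$. The set $Z$ consists of at most $V_T+1$ runs, each of length at most $h$. Therefore
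$$P(|Z|>TL^{-7})=O(T^{-2}).\tag{2.7}$$

Define a walk $S'$ whose $i$th step is that of $S(p')$ for $i\notin Z$ and a fresh random sign for $i\in Z$. Given the past, the next steps of $S(p)$ and $S'$ are always independent uniform signs. These two walks are therefore independent.

The difference $S(p')-S'$ is a martingale. Its increments lie in $[-2,2]$ and vanish outside the predictable set $Z$. By Hoeffding's lemma,
$$\exp\{\beta(S_i(p')-S_i')-2\beta^2|Z\cap[1,i]|\}$$
is a supermartingale for every $\beta>0$. Optimizing over $\beta$ and using (2.7), we obtain
$$P\{S_T(p')-S'_T>\sqrt TL^{-2}\}\le e^{-L^3/8}+O(T^{-2})=O(T^{-2}).$$
With $\pi(z)=P\{S_T(p)\ge z\sqrt T\}$, it follows that
$$P\{S_T(p)\ge z\sqrt T,\ S_T(p')\ge z\sqrt T\}\le\pi(z)\,\pi(z-L^{-2})+O(T^{-2}).\tag{2.8}$$

Let $\Phi$ be the standard normal distribution function. Cramér's theorem [Petrov (1975), Chapter VIII] gives
$$\pi(z)=\{1-\Phi(z)\}\{1+O(L^{3/2}T^{-1/2})\},\qquad 0\le z\le\sqrt L .$$
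Take $z=L^{1/2}-L^{-1/4}$. Then
$$\pi(z)\asymp(TL)^{-1/2}\exp(L^{1/4}),\qquad\pi(z-L^{-2})=\pi(z)\{1+O(L^{-3/2})\}.$$
Apply Chebyshev's inequality to the number of levels with $S_T(p)\ge z\sqrt T$. By (2.8),
$$P\Big\{\max_pS_T(p)<z\sqrt T\Big\}\le\frac1{M\pi(z)}+O(L^{-3/2})+\frac{O(T^{-2})}{\pi(z)^2}=O(L^{-3/2}).$$
The same estimate holds without conditioning on the $U_i$.

Off this event, the positive part in the lemma is at most $\sqrt TL^{-1/4}$. On it, the positive part is at most $\sqrt{TL}+|S_T(1/2)|$. By the Cauchy–Schwarz inequality, this contributes $O(\sqrt TL^{-3/4})$ to the expectation. $\square$

The next lemma turns the height reached by these walks into a number of estimating equations that can be satisfied.

LEMMA 3. *Let $\nu=n/q$. There is a random variable $K$, whose law depends only on $q$ and $n$, such that*
$$B_0(k,q,n)\ge P(K\ge k+1)\tag{2.9}$$
*and, as $\nu\to\infty$, uniformly in $q$,*
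$$E\big(n+\sqrt{qn\log\nu}-2K\big)_+=o(\sqrt{qn}).\tag{2.10}$$
*Inequality* (2.9) *remains true if the supremum defining $B_0$ is restricted to models in which $\varepsilon$ is standard normal and independent of $(x,v)$.*

PROOF. We build each observation from the following independent variables:

- a uniform variable $t$ on $(0,1)$;
- a standard normal error $\varepsilon$ and a standard normal vector $\zeta\in\mathcal R^k$;
- uniform random signs $\sigma_0,\sigma_1,\dots$;
- an indicator $\kappa\in\{0,1\}$ with $P(\kappa=0)=\nu^{-3/4}$.

For constants $\Lambda,\omega>0$, set
$$v=e_{\lceil qt\rceil},\qquad x=\kappa\,(\sigma_1e^{\Lambda t},\sigma_2e^{2\Lambda t},\dots,\sigma_ke^{k\Lambda t})^T+\omega\zeta .\tag{2.11}$$
This is a group model satisfying (C).

Call an observation *active* if $\kappa=1$ and an *anchor* otherwise. Let $T_g$ be the number of active observations in group $g$. Call the group *good* if $T_g\ge\nu/2$ and it contains an anchor with $\Phi(\varepsilon)<1/4$ and an anchor with $\Phi(\varepsilon)>3/4$. For large $\nu$, a group fails to be good with probability at most $3\exp(-\nu^{1/4}/4)$.

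We first define $K$. Number the active observations in good groups $1,2,\dots$ in increasing order of $t$, so that each group occupies consecutive indices. Write $\sigma_{i,j}$ for the signs of observation $i$, and put
$$\sigma_{0,j}=1,\qquad\xi_{i,j}=\sigma_{i-1,j}\sigma_{i,j},\qquad U_i=\Phi(\varepsilon_i).$$
Condition on all values of $t$ and $\kappa$ and on the errors of the anchors. The $U_i$ and $\xi_{i,j}$ are then distributed as in Lemma 2.

Start with $s_0=1$ and $K_0=0$, and run (2.6) through the good groups in turn. In group $g$, start from the last sign and height of the preceding good group. Use the level $p_g$ that maximizes the increase in height within group $g$, breaking ties by a fixed enumeration of the rationals. Denote this increase by $H_g$, and put $H_g=0$ if the group is not good. Let $s_i$ and $K_i$ be the resulting signs and heights, and let $K=\sum_gH_g$.

To prove (2.10), write
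$$n+\sqrt{qn\log\nu}-2K=\Big(n-\sum_gT_g\Big)+\sum_g\big\{\sqrt{\nu\log\nu}-(2H_g-T_g)\big\}.$$
The first term is nonnegative and has mean $q\nu^{1/4}$. For a good group, Lemma 2 applies conditionally on the earlier groups, with $T=T_g$ and $\max_pS_T(p)=2H_g-T_g$. Replacing $\sqrt{T_g\log T_g}$ by $\sqrt{\nu\log\nu}$ costs $O(\sqrt{\log\nu})$ in expectation, because $T_g\ge\nu/2$ and $E|T_g-\nu|=O(\sqrt\nu)$. The event that a given group is not good contributes $o(1)$, by the Cauchy–Schwarz inequality. Hence the positive part of each summand has mean $o(\sqrt\nu)$. Since $q\sqrt\nu=\sqrt{qn}$, (2.10) follows.

To prove (2.9), fix a realization with distinct $t_i$, irrational $U_i$ and $K\ge k+1$. Note that $K$ does not depend on $\Lambda$ or $\omega$. For $0\le j\le k$, let $i_j$ be the first index at which the height is $j+1$. By (2.6), for $1\le j\le k$, the sign $s_i\sigma_{i,j}$ is constant on $i_{j-1}\le i<i_j$ and changes at $i_j$. With $\tau_{l,j}=s_{i_l}\sigma_{i_l,j}$, this says
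$$\tau_{j-1,j}=-\tau_{j,j},\qquad 1\le j\le k.\tag{2.12}$$

Set $\omega=0$ for the moment, and let $z_l=s_{i_l}x_{i_l}$ for $0\le l\le k$. Let $d_l$ be the determinant of $z_0,\dots,z_k$ with $z_l$ omitted. The $t_{i_l}$ are strictly increasing. By the rearrangement inequality, the diagonal term dominates the expansion of $d_l$ as $\Lambda\to\infty$. For large $\Lambda$, (2.12) therefore gives
$$\operatorname{sgn}d_l=\prod_{j=1}^{l}\tau_{j-1,j}\prod_{j=l+1}^k\tau_{j,j}=(-1)^l\prod_{j=1}^k\tau_{j,j}.$$
All coefficients in the identity $\sum_l(-1)^ld_lz_l=0$ are thus nonzero and of one sign. It follows that $z_0,\dots,z_k$ positively span $\mathcal R^k$.

Choose $a_g=\Phi^{-1}(p_g)$ in a good group. In any other group, let $a_g$ be the mean of its errors, or zero if it is empty. Put $m_i=m(Y_i,\theta_0,\eta_0+a)$ for all $n$ observations. Let $\mathcal L\subset\mathcal R^{k+q}$ be the subspace on which the coordinates of the groups that are not good vanish. By the choice of $a$, we have $\sum_im_i\in\mathcal L$.

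The two anchors of a good group $g$ give positive multiples of $(0,e_g)$ and $-(0,e_g)$. The first $k$ coordinates of $m_{i_l}$ are a positive multiple of $z_l$. Hence the vectors $m_i$ from the good groups positively span $\mathcal L$. They stay in $\mathcal L$ when $\omega>0$, and positive spanning is an open condition, so this remains true for small $\omega>0$.

Consequently $-\sum_im_i=\sum_ic_im_i$ for some $c_i\ge0$, and (2.1) holds with $w_i=1+c_i$. Two applications of Fatou's lemma give
$$\liminf_{\Lambda\to\infty}\ \liminf_{\omega\downarrow0}P(F)\ge P(K\ge k+1).\qquad\square$$

THEOREM 2. *Let $k/q\to\infty$ with $q\ge1$ and $n>k$, and fix $c>0$. Put*
$$\lambda=\log(k/q),\qquad n^*=2k-\sqrt{2qk\lambda}.$$

(a) *If $n\ge n^*+c\sqrt{qk}$, then $B_0(k,q,n)\to1$ and $B(k,q,n)\to1$.*

(b) *If $n\le n^*-c\sqrt{qk}$, then $B_0(k,q,n)\to0$. If in addition $\log q=o(\sqrt{\log k})$, in particular if $q$ is bounded, then $B(k,q,n)\to0$.*

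(c) *If $2k-n\ge(1+c)\sqrt{qk\min\{4\lambda,\ 2\lambda+12\log q\}}$, then $B(k,q,n)\to0$.*

PROOF. For (a), let $n_1=n^*+c\sqrt{qk}$. Then $n_1=2k\{1+O(\sqrt{\lambda q/k})\}$ and $\log(n_1/q)=\lambda+O(1)$. Hence
$$\sqrt{qn_1\log(n_1/q)}=\sqrt{2qk\lambda}+o(\sqrt{qk}).$$
For $n\ge n_1$ it follows that
$$n+\sqrt{qn\log(n/q)}-2k\ge(n-n_1)+\{c-o(1)\}\sqrt{qk}.$$
The right-hand side is eventually at least a fixed positive multiple of $\sqrt{qn}$. To see this, use the second term when $n\le4k$ and the first when $n>4k$. Markov's inequality and (2.10) give $P(K\le k)\to0$, and (2.9) gives (a).

For (b) and (c), we have $n\le2k$. Put $\Gamma=2k-n$. By (2.3) and Hoeffding's inequality, if $\Gamma\ge2\delta k$, then
$$\log P(F)\le\log N(\delta)-\frac{(\Gamma-2\delta k)^2}{4k}.\tag{2.13}$$

In (b), take $\delta=(c/4)\sqrt{q/k}$. The subtracted term is at least $q\lambda/2+cq\sqrt{2\lambda}/4$. By Lemma 1,
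$$\log N(\delta)\le\begin{cases}q\{\lambda/2+O(1)\}&\text{in a group model},\\ q\{\lambda/2+3\log q+O(\log\lambda)\}&\text{in general}.\end{cases}$$
In both cases covered by (b), the right-hand side of (2.13) tends to $-\infty$ uniformly in the distribution.

In (c), if the minimum equals $2\lambda+12\log q$, use (2.13) with $\delta=\sqrt{q/k}$. The same general estimate of $\log N(\delta)$ applies, and $2\delta k=o(\Gamma)$, so the right-hand side again tends to $-\infty$. If the minimum equals $4\lambda$, then (2.4) and Hoeffding's inequality give
$$P(F)\le\Big(\frac{2ek}{q}\Big)^q\exp\Big\{-\frac{(\Gamma-q)^2}{4k}\Big\}\to0,$$
since $q=o(\Gamma)$ and $\Gamma^2\ge4(1+c)^2qk\lambda$. $\square$

Thus, for arbitrary nuisance covariates, the displacement from $2k$ is $\{1+o(1)\}\sqrt{2qk\log k}$ whenever $q=k^{o(1)}$. For every $q=o(k)$ it lies between $\sqrt2-o(1)$ and $2+o(1)$ times $\sqrt{qk\log(k/q)}$.

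Tsao (2004) observed that $b(k,n)\to0$ when $n/k$ stays below a constant less than two. We can now say exactly when this conclusion survives profiling.

COROLLARY 1. *Let $k\to\infty$ and $1\le q=q(k)<k$. Then $B(k,q,\lfloor\gamma k\rfloor)\to0$ for every $\gamma\in(1,2)$ if and only if $q/k\to0$.*

PROOF. Sufficiency follows from Theorem 2(c). Conversely, suppose $q\ge\rho_0k$ along a subsequence, with $\rho_0>0$. Theorem 2(a) holds along every sequence. Hence there is a $\rho_1>0$ such that $B_0(k,q',n)\ge1/2$ whenever $1\le q'\le\rho_1k$ and
$$n\ge2k-\sqrt{2q'k\log(k/q')}+\sqrt{q'k}.$$
Take $\rho=\min(\rho_0,\rho_1,e^{-8})$ and $q'=\lfloor\rho k\rfloor$. The right-hand side is at most $2k-3\sqrt{q'k}$, so $n=\lfloor(2-\sqrt\rho)k\rfloor$ qualifies for large $k$. Finally, $B_0$ is nondecreasing in $q$, because added groups can be given arbitrarily small probability. $\square$

**3. Concluding remarks.** No adjustment of degrees of freedom of the form $b(k-Cq,n)$, with $C$ constant, bounds the coverage of profile regions. Indeed, at $n=\lceil n^*+\sqrt{qk}\rceil$ with $q=o(k)$, this expression tends to zero while $B_0$ tends to one. Theorem 1 supplies valid replacements. The shape of the transition also changes. For fixed $q\ge1$ it has width $o(\sqrt k)$, whereas $b(k,\lfloor2k+c\sqrt k\rfloor)\to\Phi(c/\sqrt2)$.

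The proof of Theorem 1 uses only the first $k$ equations and the signs of the nonzero residuals. It remains valid when the factor $x$ in those equations is replaced by an instrument vector with a density on $\mathcal R^k$. It also remains valid when the residual is passed through a function that preserves nonzero signs, as in Huber or quantile regression. With $\theta$ absent, it bounds the probability that the empirical likelihood of a linear model with $k$ such instruments and $q$ coefficients is positive anywhere. This is the empty set problem of Grendár and Judge (2009).

Like $b(k,n)$, our bounds describe the most favorable distribution and critical value. The design (2.11) is very ill-conditioned, and we do not control the critical value that it requires. It shows how far a distribution-free bound can be improved, and says nothing about regular designs or chi-square calibration.

We have not determined the exact constant for arbitrary nuisance covariates when $q$ grows like a power of $k$. Nor have we treated general estimating functions that are linear in the nuisance parameter. An exact finite sample formula appears difficult. Already for one slope and an intercept, $F$ fails, up to a null event, exactly when the points $(x_i,\varepsilon_i)$ form a monotone sequence. Minimizing the frequency of such sequences is the problem studied by Myers (2002).

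To close, we record the sources of the methods. Tsao (2004) asked for coverage bounds beyond his framework, and Zhang and Shao (2016) studied such bounds for time series. Hayakawa, Lyons and Oberhauser (2023) refined (2.2), and Leroux (2023) applied it to faces of random polytopes. We know of no earlier threshold result for the least upper bound under profiling.

The general part of Lemma 1 is the random sampling construction of cuttings due to Clarkson (1987). The determinant signs in (2.11) are those of a Lawrence oriented matroid, and the path used in (2.12) is the travel through a sign matrix of Ramírez Alfonsín (2001). The walks (2.6) are a variant of the dynamical discrete web of Howitt and Warren (2009), whose exceptional times were studied by Fontes, Newman, Ravishankar and Schertzer (2009).
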